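# Thresholding the Posterior Mean in Bayesian Level-Set Inversion: Error Bounds Independent of the Forward Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** A level-set posterior yields an image in two ways: one can threshold the posterior mean of the level-set function, or average the thresholded samples. We compare the two for bi-level coefficients in a smooth planar domain, under a Gaussian prior with $C^2$ paths whose value and gradient are jointly non-degenerate. Suppose that the phantom is drawn from the prior and that the second reconstruction has small mean $L^1$ error $\mathcal R$. Then the first has error $O(\mathcal R\sqrt{\log(1/\mathcal R)})$ in probability and $O((\mathcal R\sqrt{\log(1/\mathcal R)})^{2/3})$ in mean. The constants do not depend on the forward map or the noise. For Matérn priors of smoothness $\nu>2$, specially constructed experiments show that neither the logarithm in the first bound nor the exponent $2/3$ can be improved. For these priors we also bound the error for a fixed phantom and fixed data. The upper bounds apply to the simultaneous recovery of diffusion and absorption in a semi-discrete model of optical tomography.

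**AMS classification:** 62F15, 62G05, 60G60, 35R30.

## 1. Introduction

In this article we ask whether the zero level set of a posterior mean is a reliable reconstruction. The question comes from the work of Abhishek, Strauss and Khan [1] on Diffuse Optical Tomography (DOT), where diffusion and absorption are modeled by thresholding two Gaussian fields.

### 1.1. Two reconstructions from one posterior

Let $u$ be a level-set function and $H(u)$ the bi-level coefficient that it defines. With a bar denoting the posterior mean, the reconstructions in [1] are
$$\text{Method 1: } H(\bar u),\qquad \text{Method 2: } \overline{H(u)}.$$
They are scored there by different criteria, the fraction of correct mesh elements and the $L^\infty$ error. We measure both in $L^1$, divide by the jump of the coefficient, and call the errors $\mathcal E_1$ and $\mathcal E_2$.

Method 2 converges exactly when the posterior for the coefficient contracts. Method 1 is less clear. The data depend only on the sign of $u$, so even perfect data do not determine $u$. The mean $\bar u$, however, weights each sample by its magnitude. A few samples with a large value of the wrong sign can outweigh all the others.

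### 1.2. Results

Put $\omega(t)=t\sqrt{\log(e+1/t)}$ and $\omega(0)=0$. Suppose that the Gaussian prior has $C^2$ paths, that its value and gradient are jointly non-degenerate, and that the phantom is drawn from it. Let $\mathcal R=\mathbb E\,\mathcal E_2$. Theorem 5.1 states that, uniformly over all experiments,
$$\mathcal E_1=O_{\mathbb P}(\omega(\mathcal R)),\qquad \tfrac12\mathcal R\le \mathbb E\,\mathcal E_1\le C\,\omega(\mathcal R)^{2/3}.$$
No uniqueness or stability of the inverse problem is assumed. For Matérn priors with $\nu>2$, Theorem 6.1 shows that both upper bounds are attained in order. The logarithm in the first bound and the exponent $2/3$ are attained even by data that depend only on the coefficient.

The exponent comes from small inclusions. Inclusions of radius about $r$ have prior probability of order $r^2$, and $u$ has height of order $r^2$ on them. A posterior doubt of order $r^2$ can therefore erase such an inclusion from Method 1. This costs Method 1 a mean error of order $r^4$, and Method 2 only $r^6$.

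For a Matérn prior with $\nu>2$, a fixed phantom and a posterior density bounded by $e^K$, Theorem 5.2 shows that $\mathcal E_1$ is small whenever $K^{(\nu+1)/2}\omega(\mathcal E_2)$ is small. Theorem 6.2 shows that no smaller power of $K$ suffices. The experiments in Theorems 6.1 and 6.2 are built for the purpose and are not optical experiments.

### 1.3. Related Research

Bayesian level-set inversion was introduced in [10] and applied to impedance tomography in [8]. The theorems of these papers and of [1] concern well-posedness, and posterior means are examined numerically. Afkham, Knudsen, Rasmussen and Tarvainen [2] prove convergence rates for the posterior mean of the coefficient, that is, for Method 2. They use a smoothed threshold, a rescaled prior and a stability estimate. Li and Ghosal [11] obtain rates for priors placed directly on a star-shaped boundary. We know of no earlier error bound for Method 1 with a sharp threshold and an unidentified level-set function.

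The Bayes rule for the symmetric-difference loss is the Vorob'ev median [12]; see [7] for Vorob'ev summaries of Gaussian excursion sets. For a Gaussian posterior the median agrees with Method 1, but level-set posteriors are not Gaussian. Plug-in bounds from classification [4] require a consistent estimate of the function being thresholded. The pointwise margin argument behind them can be adapted here, and gives $\mathbb E\,\mathcal E_1\le C\omega(\mathcal R)^{1/2}$. Our improvement uses the geometry of the zero set. The idea of isolating the points where a field and its gradient are both small is borrowed from Nazarov and Sodin [13].

### 1.4. Organization

Section 2 formulates the problem. Section 3 proves two deterministic lemmas, and Section 4 collects properties of the prior. Section 5 contains the error bounds and their application to DOT. Section 6 proves sharpness, and Section 7 concludes.

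## 2. Mathematical formulation of the problem

Let $\Omega\subset\mathbb R^2$ be a bounded domain with smooth boundary. The *shape* of $u$ is $S(u)=\{x\in\Omega:u(x)>0\}$, and
$$H(u)=c_{\rm back}+(c_{\rm fore}-c_{\rm back})1_{S(u)}$$
with known, distinct, positive levels. Shapes carry the usual $\sigma$-field of random sets [12]. A *shape event* is an event determined by $S(u)$. We use two assumptions on the prior $\mu$ of $u$.

**(A)** $\mu$ is a Gaussian measure on $C^2(\bar\Omega)$, and $(u(x),\nabla u(x))$ has invertible covariance for every $x\in\bar\Omega$.

**(M)** $\mu$ is the law of a centered Matérn field with smoothness $\nu>2$.

Assumption (M) implies (A). The simulations in [1] use $\nu=4$ and $\nu=5$. Unless stated otherwise, constants $c,C>0$ depend only on $\Omega$ and $\mu$.

In the optical model of [1], $a=H_1(u_1)$ and $b=H_2(u_2)$ for independent fields $u_1,u_2$. Given boundary elements $O_1,\dots,O_L$ and fluxes $F\in\mathbb R^L$, one solves
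$$
\begin{gathered}
-\nabla\cdot(a\nabla\phi)+b\phi=0\ \text{ in }\Omega,\qquad \phi+2a\partial_n\phi=U_l\ \text{ on }O_l,\\
\int_{O_l}a\partial_n\phi=-F_l,\qquad a\partial_n\phi=0\ \text{ on }\partial\Omega\setminus\textstyle\bigcup_lO_l .
\end{gathered}\tag{2.1}
$$
The data $y$ are the vectors $U$ for several flux patterns, with additive Gaussian noise. The posterior has density $e^{-\Phi}/Z(y)$ with respect to the prior, where $\Phi\ge0$ is the least-squares potential and $Z(y)$ is the normalizing constant.

**Definition 2.1.** An *experiment* is a random variable $y$ with values in a standard Borel space, defined jointly with $u\sim\mu$. It is a *shape experiment* if the conditional law of $y$ given $u$ depends only on $S(u)$.

The optical model is a shape experiment for each of $u_1$ and $u_2$, the other field being treated as part of the noise.

Let $\Pi$ be the posterior law of $u$, and put
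$$\bar u=\int w\,\Pi(dw),\qquad \pi(x)=\Pi\{w:w(x)>0\},\qquad \hat S=\{\pi>1/2\}.$$
The set $\hat S$ is the median shape. For a measurable phantom $S^\dagger$, the two errors are
$$\mathcal E_1=|S(\bar u)\triangle S^\dagger|,\qquad \mathcal E_2=\|\pi-1_{S^\dagger}\|_{L^1}=\int|S(w)\triangle S^\dagger|\,\Pi(dw).$$
Let $N=\hat S\triangle S(\bar u)$. Since $|\pi-1_{S^\dagger}|\ge1/2$ on $\hat S\triangle S^\dagger$,
$$\mathcal E_1\le2\mathcal E_2+|N|.\tag{2.2}$$
When $S^\dagger=S(u)$ is drawn from the prior, we write
$$\mathcal R=\mathbb E\,\mathcal E_2=\mathbb E\iint|S(w)\triangle S(w')|\,\Pi(dw)\Pi(dw')=\mathbb E\int_\Omega2\pi(1-\pi).$$
Every $[0,1]$-valued estimator $T$ of $1_{S(u)}$ then satisfies
$$\mathbb E\|T-1_{S(u)}\|_{L^1}\ge\mathbb E\int_\Omega\min(\pi,1-\pi)\ge\mathcal R/2.\tag{2.3}$$

## 3. Preliminary Results

In this section $\Pi$ is any probability measure on $C^2(\bar\Omega)$ with finite first moment. For $w\in C^2(\bar\Omega)$ define
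$$e_w(x)=\int|w'(x)|\,1_{S(w)\triangle S(w')}(x)\,\Pi(dw'),\qquad B_w=\{x:|w(x)|\le4e_w(x)\},$$
$$D_w=\int\|w'\|_{C^1}\,|S(w)\triangle S(w')|\,\Pi(dw'),\qquad D=\int D_w\,\Pi(dw).$$
Since $\int_\Omega e_w\le D_w$, Markov's inequality gives
$$|B_w\cap\{|w|>v\}|\le4D_w/v\qquad(v>0).\tag{3.1}$$
Also, for every $T>0$,
$$D\le T\iint|S(w)\triangle S(w')|\,\Pi(dw)\Pi(dw')+|\Omega|\int_{\|w\|_{C^1}>T}\|w\|_{C^1}\,\Pi(dw).\tag{3.2}$$

**Lemma 3.1.** *For every $x\in N$ we have $\Pi\{w:x\in B_w\}\ge1/4$.*

*Proof.* Let $\mathcal M=\{w:1_{S(w)}(x)=1_{\hat S}(x)\}$, so that $\Pi(\mathcal M)\ge1/2$. At $x$ the mean disagrees with this majority. Hence
$$\int_{\mathcal M}|w(x)|\,\Pi(dw)\le\int_{\mathcal M^c}|w(x)|\,\Pi(dw)=:e.$$
It follows that $\Pi\{w\in\mathcal M:|w(x)|>4e\}\le1/4$, also when $e=0$. Finally, $e_w(x)=e$ for all $w\in\mathcal M$. ∎

The next lemma extends (3.1) across the regular part of the zero set. It is stated on the square $Q=[0,1]^2$. Fix $0<v<1$ and put $M=1+\|w\|_{C^2}$. We call a direction $i\in\{1,2\}$ *transversal at $x$* if
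$$2\sqrt v\le x_i\le1-2\sqrt v\quad\text{and}\quad|\partial_iw(x)|\ge3\sqrt{vM}.$$
Let $W_v(w)$ be the set of $x\in Q$ at which $|w(x)|\le v$ and no direction is transversal.

**Lemma 3.2.** *If $\bar\Omega=Q$, then $|B_w\setminus W_v(w)|\le CD_w/v$ with an absolute constant $C$.*

*Proof.* By (3.1) and symmetry, it suffices to treat the points at which direction 1 is transversal. Put $h=\sqrt{v/M}$. Divide a horizontal line in $Q$ into intervals of length $h$, the last possibly shorter. Let $I$ be an interval containing a point at which direction 1 is transversal, and let $I^*$ be its $h$-neighborhood in the line. Then $I^*\subset Q$, and on $I^*$ we have
$$|\partial_1w|\ge3Mh-2Mh=Mh.$$

For a second function $w'$, let $\lambda(w')$ be the length of $I^*\cap(S(w)\triangle S(w'))$. We claim that
$$|w'(x)|\le\|w'\|_{C^1}\,\lambda(w')/h\qquad\text{for }x\in I\cap(S(w)\triangle S(w')).\tag{3.3}$$
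Because $w$ is monotone on $I^*$, the function $1_{S(w)}$ is constant on one of the two segments of length $h$ that start at $x$. If $1_{S(w')}$ is also constant there, then $\lambda(w')\ge h$ and (3.3) is clear. Otherwise, follow the segment until $1_{S(w')}$ first changes. At that point $w'$ vanishes, and the part traversed lies in $S(w)\triangle S(w')$. Thus $|w'(x)|\le\|w'\|_{C^1}\lambda(w')$, which gives (3.3) since $h\le1$.

Let $D_I=\int\|w'\|_{C^1}\lambda(w')\,\Pi(dw')$. By (3.3), $e_w\le D_I/h$ on $I$. The lower bound on $|\partial_1w|$ shows that $B_w\cap I$ has length at most
$$8D_I/(Mh^2)=8D_I/v.$$
The intervals $I^*$ have bounded overlap. We sum over $I$ and integrate over the lines. ∎

## 4. Properties of the level-set prior

### 4.1. Nearly critical zeros

Here we assume (A), and we also allow $\bar\Omega=Q$. Write $M=1+\|u\|_{C^2}$ and $j=(j_0,j_1,j_2)=(u(x),\partial_1u(x),\partial_2u(x))$.

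**Lemma 4.1.** *For all $x\in\bar\Omega$ and $\epsilon_0,\epsilon_1,\epsilon_2\in(0,\infty]$,*
$$\mathbb E\big[M;\ |j_k|\le\epsilon_kM\text{ for }k=0,1,2\big]\le C\prod_k\min(\epsilon_k,1).$$

*Proof.* The covariance of $j$ is uniformly invertible in $x$, so $j$ has density at most $Ce^{-c|j|^2}$. Gaussian regression of $u$ on $j$ gives $M\le M_x+C|j|$. Here $M_x\ge1$ is independent of $j$, and its moments are bounded uniformly in $x$. The shell $n-1\le|j|<n$ therefore contributes at most
$$Ce^{-c(n-1)^2}\,\mathbb E(M_x+Cn)^4\prod_k\min(\epsilon_k,1).$$
We sum over $n\ge1$. ∎

**Lemma 4.2.** *If $\bar\Omega=Q$, then $\mathbb E|W_v(u)|\le Cv^2$, and $\mathbb P(W_v(u)\ne\emptyset)\to0$ as $v\to0$.*

*Proof.* The points with exactly $k$ coordinates in $[2\sqrt v,1-2\sqrt v]$ occupy an area of at most $Cv^{1-k/2}$. By Lemma 4.1, each belongs to $W_v(u)$ with probability at most $Cv^{1+k/2}$. This proves the first claim.

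Suppose that $W_v(u)$ is nonempty along a sequence $v\to0$. A limit point $x$ then satisfies $u(x)=0$, and $\partial_iu(x)=0$ whenever $0<x_i<1$. Bulinskaya's lemma [5, Chapter 6] states that a $C^1$ random map from a $k$-dimensional box to $\mathbb R^{k+1}$, whose values have uniformly bounded densities, almost surely has no zero. Applied to the square, its edges and its corners, it excludes such a point almost surely. ∎

### 4.2. Matérn priors

Now assume (M). The Cameron–Martin space $\mathbb H$ is $H^{\nu+1}(\Omega)$ with an equivalent norm, and the paths lie in $C^\sigma(\bar\Omega)$ for all $\sigma<\nu$ [16]. In particular $\mu$ has full support in $C^2(\bar\Omega)$. For $0<\eta\le1$ and any segment $I\subset\Omega$, [16, Lemma 3] gives
$$\mu(\|u\|_\infty\le\eta)\ge e^{-C\eta^{-2/\nu}},\qquad\mu\big(\sup_I|u|\le\eta\big)\ge e^{-C\eta^{-1/\nu}}.\tag{4.1}$$

For symmetric convex Borel sets $A,A'$ and $f\in\mathbb H$, the Cameron–Martin formula [6] and the Gaussian correlation inequality [14] give
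$$\mu(f+(A\cap A'))\ge e^{-\|f\|_{\mathbb H}^2/2}\mu(A)\mu(A').\tag{4.2}$$
Borell's isoperimetric inequality [6] and (4.1) have the following consequence. For each $C'$ there is a $C$ such that, for $K\ge1$ and outside an event of probability at most $e^{-C'K}$,
$$u=f+g,\qquad\|f\|_{\mathbb H}\le C\sqrt K,\qquad\|g\|_\infty\le K^{-\nu/2}.\tag{4.3}$$

**Lemma 4.3.** *Fix $\psi\in C_c^\infty(\mathbb R^2)$. There is $c_0>0$ with the following property. If $0<s\le1$ and finitely many functions $\psi_i=s^\nu\psi((\cdot-x_i)/s)$ have non-overlapping supports, then $u$ can be realized as*
$$u=u'+c_0\sum_i\zeta_i\psi_i,$$
*where the $\zeta_i$ are independent standard normal variables, independent of $u'$.*

*Proof.* For integers $k\ge0$ we have $\|\sum z_i\psi_i\|_{H^k}\le C_ks^{\nu+1-k}|z|$. Interpolation gives $\|c_0\sum z_i\psi_i\|_{\mathbb H}\le|z|$ for some $c_0$. The component of $u$ in the span of the $\psi_i$ is standard Gaussian for the norm of $\mathbb H$, and is independent of the rest of $u$. Its covariance dominates that of $c_0\sum\zeta_i\psi_i$, so this sum can be split off. ∎

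Take $\psi(0)=1$, choose $s^\nu$ to be a large multiple of $\eta$, and place about $c/s$ centers on a fixed segment $I\subset\Omega$. Given $u'$, the events $|u(x_i)|\le\eta$ are independent and have probability at most $1/2$. Hence, for small $\eta$,
$$\mu\big(\sup_I|u|\le\eta\big)\le e^{-c\eta^{-1/\nu}}.\tag{4.4}$$

The next lemma shows that knowledge of the shape can force $u$ to be large. Its balance between amplitude and small-ball cost is familiar from rescaled Gaussian priors [15].

**Lemma 4.4.** *For large $K$ there is a shape event $\mathcal L_K$ with $\mu(\mathcal L_K)\ge e^{-C_0K}$ such that $m_K=\mathbb E[u\mid\mathcal L_K]$ satisfies $m_K\ge c\sqrt K$ on an axis-parallel square $V_K\subset\Omega$ of fixed side. Moreover, $\mu(\mathcal L_K)\to0$ as $K\to\infty$.*

*Proof.* Choose the origin and a compact interval $I$ with $I\times\{0\}\subset\Omega$. Put $\epsilon=K^{-\nu-1/2}$ and
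$$\mathcal L_K=\{u(x_1,0)\le0<u(x_1,\epsilon)\text{ for all }x_1\in I\}.$$
This event forces $|u|\le\epsilon\|u\|_{C^1}$ on $I\times\{0\}$, so its probability tends to zero. It occurs if $u$ is within $K^{-\nu}/4$ of $\sqrt K(x_2-\epsilon/2)$ on both segments. Thus (4.1) and (4.2) give the lower bound.

On $\mathcal L_K$, the quotient $q(x_1)=(u(x_1,\epsilon)-u(x_1,0))/\epsilon$ is positive, and $|u(x_1,0)|\le\epsilon q(x_1)$. By (4.4),
$$\mu\big(\mathcal L_K,\ \max q\le\kappa\sqrt K\big)\le e^{-c\kappa^{-1/\nu}K}\le\mu(\mathcal L_K)/4$$
for a small fixed $\kappa$. Fernique's theorem gives $\mu(M>C\sqrt K)\le\mu(\mathcal L_K)/4$ and $\|m_K\|_{C^2}\le C\sqrt K$.

Since $q$ is $M$-Lipschitz, $\int_Iq\ge c\sqrt K$ with conditional probability at least $1/2$. Taking the conditional mean, we find $x_1\in I$ such that
$$m_K(x_1,\epsilon)-m_K(x_1,0)\ge c\epsilon\sqrt K,\qquad m_K(x_1,\epsilon)>0.$$
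By the $C^2$ bound, $\partial_2m_K\ge c\sqrt K/2$ in a neighborhood of $(x_1,\epsilon)$ of fixed size. A small square above this point has the required property. ∎

Finally we describe how to make a small inclusion. Let $U$ and $U'$ be the open discs about $0$ of radii $1/2$ and $1/4$. Fix a smooth $\psi$ with $0\le\psi\le1$ that is positive exactly on $U$ and equals $1$ on $U'$. Fix a smooth, radially nonincreasing $f_0$ that equals $-|x|^2$ on $U'$ and $-1$ outside $U$.

**Lemma 4.5.** *There is $\delta>0$ with the following property. Let $\|w-f_0\|_{C^2(\bar U)}\le\delta$, and put $w_h=w+(h-\max_{\bar U}w)\psi$. If $h\le0$, then $w_h\le0$ on $U$. If $0<h\le\delta$, then $\max_{\bar U}w_h=h$, and $U\cap\{w_h>0\}$ lies between two concentric discs in $U'$ of radii $\sqrt{h/2}$ and $\sqrt{2h}$.*

*Proof.* We have $|\max w|\le\delta$, and the maximum is attained at a point $x_0$ with $|x_0|^2\le2\delta$. On $U\setminus U'$ we have $w_h\le-1/16+3\delta<0$. On $U'$, Taylor's formula gives, for small $\delta$,
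$$h-2|x-x_0|^2\le w_h(x)\le h-|x-x_0|^2/2.\qquad∎$$

## 5. The thresholded posterior mean

**Theorem 5.1 (Main Theorem).** *Assume (A), and let the phantom be drawn from the prior. For every experiment,*
$$\mathcal R/2\le\mathbb E\,\mathcal E_1\le C\,\omega(\mathcal R)^{2/3}.\tag{5.1}$$
*For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, $\Omega$ and $\mu$, such that for every experiment*
$$\mathbb P\big(\mathcal E_1>C_\varepsilon\,\omega(\mathcal R)\big)\le\varepsilon.\tag{5.2}$$

*Proof.* The lower bound follows from (2.3). By (2.2), it remains to estimate $|N|$.

Cover $\bar\Omega$ by the images of finitely many smooth embeddings of $Q$ into $\bar\Omega$. Pulling back preserves (A) and the pointwise definition of $N$, and changes areas by bounded factors. The function $\omega$ is increasing, and $\omega(Ct)\le C\omega(t)$ for $C\ge1$. We may therefore assume that $\bar\Omega=Q$.

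The expectation of $\Pi$ is $\mu$. Thus (3.2) and Fernique's theorem give $\mathbb ED\le T\mathcal R+Ce^{-cT^2}$ for all $T$, and so
$$\mathbb ED\le C\omega(\mathcal R).\tag{5.3}$$
By Lemmas 3.1 and 3.2,
$$|N|\le4\int|B_w|\,\Pi(dw)\le4\int|W_v(w)|\,\Pi(dw)+CD/v.$$
Lemma 4.2 now yields
$$\mathbb E|N|\le C\big(v^2+\omega(\mathcal R)/v\big).$$
If $0<\omega(\mathcal R)<1$, take $v=\omega(\mathcal R)^{1/3}$. If $\mathcal R=0$, let $v\to0$. If $\omega(\mathcal R)\ge1$, the bound is trivial. This proves (5.1).

For (5.2), use Lemma 4.2 to fix $v$ such that $\mathcal W=\{w:W_v(w)\ne\emptyset\}$ has prior mass at most $\varepsilon/16$. With probability at least $1-\varepsilon/2$ we have $\Pi(\mathcal W)\le1/8$. On that event, Lemmas 3.1 and 3.2 give
$$|N|\le8\int_{\mathcal W^c}|B_w|\,\Pi(dw)\le CD/v.$$
We conclude by (5.3) and Markov's inequality, applied to $2\mathcal E_2+CD/v$. ∎

The next bound involves no averaging over phantoms or data. In the optical model it applies to each coefficient and every data vector, with $K=1+\log(1/Z(y))$.

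**Theorem 5.2.** *Assume (M). Let $d\Pi/d\mu\le e^K$ with $K\ge1$. Then, for every measurable phantom,*
$$\mathcal E_1\le C\big(K^{(\nu+1)/2}\,\omega(\mathcal E_2)\big)^{2/(\nu+4)}.$$

*Proof.* The double integral in (3.2) is at most $2\mathcal E_2$, and the last term is at most $Ce^{K-cT^2}$. Hence $D\le C\sqrt K\,\omega(\mathcal E_2)$. Lemma 3.1 and (3.1) give
$$|N|\le4\int\big|\{|w|\le v\}\big|\,\Pi(dw)+C\sqrt K\,\omega(\mathcal E_2)/v.\tag{5.4}$$

Cover $\Omega$ by at most $Cs^{-2}$ grid squares of side $s\le1$, and split them into four parity classes. To one class $(Q_i)$ apply Lemma 4.3, with a bump that equals $1$ on the unit square and is supported in its concentric double. Given $u'$, the variables
$$Y_i=s^{-2}\,|Q_i\cap\Omega\cap\{|u|\le v\}|$$
are independent, lie in $[0,1]$, and have means at most $Cvs^{-\nu}$. Jensen's inequality and the bound $e^Y\le1+2Y$ on $[0,1]$ give
$$\int\sum_iY_i\,d\Pi\le K+\log\mathbb E\exp\sum_iY_i\le K+Cvs^{-\nu-2}.$$
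Summing over the classes and using (5.4),
$$|N|\le C\big(s^2K+vs^{-\nu}+\sqrt K\,\omega(\mathcal E_2)/v\big).$$
Let $X=K^{(\nu+1)/2}\omega(\mathcal E_2)$. We may assume $X\le1$. For $0<t\le1$, the choice $s^2=t/K$ and $v=ts^\nu$ gives $|N|\le C(t+Xt^{-1-\nu/2})$. Take $t=X^{2/(\nu+4)}$, or let $t\to0$ if $X=0$. Since $\mathcal E_2\le X$, (2.2) completes the proof. ∎

We now check that $\mathcal R$ does tend to zero for optical data.

**Corollary 5.3.** *Let $\Omega$ be simply connected, and draw $u_1,u_2$ independently from priors satisfying (A). In (2.1), let the $O_l$ be $L$ equal, equally spaced arcs covering a fixed positive fraction of $\partial\Omega$. Use the $L$ coordinate vectors as flux patterns, with independent Gaussian errors of fixed variance. Then, for both coefficients, $\mathcal R\to0$ and $\mathbb E\,\mathcal E_1\to0$ as $L\to\infty$.*

*Proof.* For $g\in C(\partial\Omega)$, pick $x_l\in O_l$ and put $F_l=-g(x_l)|\partial\Omega|/L$. Let $g_L=-F_l/|O_l|$ on $O_l$, and $g_L=0$ elsewhere. Then $g_L\to g$ weakly in $L^2(\partial\Omega)$. Write $v_l$ for the mean of a function $v$ over $O_l$. The solution $\phi_L$ of (2.1) satisfies
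$$\int_\Omega(a\nabla\phi_L\cdot\nabla v+b\phi_Lv)+\frac12\sum_l\int_{O_l}\phi_L(v-v_l)=\int_{\partial\Omega}g_Lv\qquad(v\in H^1(\Omega)).$$
Thus $\phi_L$ is bounded in $H^1$. The sum tends to zero for smooth $v$, so $\phi_L$ converges weakly to the solution with Neumann data $g$. Let $\Lambda$ be the Dirichlet-to-Neumann map of $(a,b)$. By compactness of the trace,
$$-\sum_lF_lU_l-2\int_{\partial\Omega}g_L^2=\int_{\partial\Omega}g_L\phi_L\to\langle g,\Lambda^{-1}g\rangle.$$
By linearity in $F$, the data estimate the left side with standard deviation $O(\sum F_l^2)=O(1/L)$. So $\langle g,\Lambda^{-1}g\rangle$ is consistently estimated for each $g$ in a countable dense set, and these numbers determine $\Lambda$.

Next, $\Lambda$ determines the bi-level pair. For piecewise smooth interfaces this is due to Harrach [9]. For measurable ones, let $\rho$ be the solution with boundary value $1$. It is continuous and positive on $\bar\Omega$. The classical substitution $\phi=\rho v$ shows that, for bounded $f\in H^{1/2}(\partial\Omega)$, the expression $\langle\Lambda f,f\rangle-\langle\Lambda1,f^2\rangle$ is the Dirichlet-to-Neumann form of the conductivity $a\rho^2$. In a simply connected planar domain, this form determines any scalar conductivity bounded above and away from zero [3]. Two pairs with the same $\Lambda$ therefore satisfy $a\rho^2=\tilde a\tilde\rho^2$. The continuous function $\rho/\tilde\rho$ then takes finitely many values, so it equals $1$. Hence $a=\tilde a$, and the equation for $\rho$ gives $b=\tilde b$.

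By the Lusin–Souslin theorem, $1_{S(u_i)}$ is a Borel function of the countably many numbers above. It can be approximated in mean $L^1$ norm by continuous maps of finitely many of them, with values in the $[0,1]$-valued functions. Inserting the estimates gives estimators whose risk is arbitrarily small for large $L$. Now apply (2.3) and (5.1). ∎

## 6. Sharpness of the bounds

Throughout this section we assume (M). We abbreviate $S(u)$ to $S$ and put $m_S=\mathbb E[u\mid S]$. Almost surely, $m_S>0$ on $S$ and $m_S\le0$ elsewhere.

**Theorem 6.1.** *Assume (M), and let the phantom be drawn from the prior. Each of the following holds along a family of experiments with $0<\mathcal R\to0$:*

1. *$\mathbb E\,\mathcal E_1\ge c\,\mathcal R^{2/3}$, for shape experiments;*
2. *$\mathbb E\,\mathcal E_1\ge c\,\omega(\mathcal R)^{2/3}$, for experiments that may depend on all of $u$;*
3. *$\mathbb P(\mathcal E_1\ge c\,\omega(\mathcal R))\ge c$, for shape experiments.*

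*Proof.* Each construction has $\mathbb E\,\mathcal E_1>0$, so $\mathcal R>0$ by (5.1).

**Part 1.** The experiment will report the true shape, except that it occasionally adds a small false inclusion. After a translation and a dilation, assume $\bar U\subset\Omega$. Write $u=u'+c_0\zeta\psi$ as in Lemma 4.3, with $\psi$ from Lemma 4.5. Then $S\setminus U$ is a function of $u'$.

Let $\mathcal N=\{S\cap U=\emptyset\}$. For small $r$, let $\mathcal I$ be the event that $S\cap U$ lies between two concentric discs in $U'$ of radii $r/2$ and $2r$. Let $\mathcal G$ be the event that $\|u'+c_0z\psi-f_0\|_{C^2(\bar U)}\le\delta$ for some $|z|\le z_0$. By full support, $\mathbb P(\mathcal G)>0$ for a large fixed $z_0$. Lemma 4.5, applied with $h\le0$ and with $r^2\le h\le2r^2$, gives
$$\mathbb P(\mathcal N\mid u')\ge c_1,\qquad\mathbb P(\mathcal I\mid u')\ge c_1r^2\qquad\text{on }\mathcal G.$$
Put $\alpha=\mathbb P(\mathcal N\mid S\setminus U)$ and $\alpha_0=c_1\mathbb P(\mathcal G)/2$. Then
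$$c_1\mathbb P(\mathcal G,\ \alpha<\alpha_0)\le\mathbb P(\mathcal N,\ \alpha<\alpha_0)\le\alpha_0,$$
and therefore $\mathbb P(\mathcal I,\ \alpha\ge\alpha_0)\ge\alpha_0r^2$.

On $\mathcal I$, the set $S\cap U$ contains a critical point of $u$. Hence $|\nabla u|\le4Mr$ and $|u|\le16Mr^2$ on this set, whose area is at least $cr^2$. Integrating Lemma 4.1 over $x$ gives
$$\mathbb E[M;\mathcal I]\le Cr^{-2}r^4=Cr^2.$$
For a large fixed $M_0$, the shape event
$$\mathcal J=\mathcal I\cap\{\alpha\ge\alpha_0\}\cap\{\mathbb E[M\mid S]\le M_0\}$$
thus satisfies $cr^2\le\mathbb P(\mathcal J)\le Cr^2$. Moreover,
$$m_S\le16M_0r^2\quad\text{on }S\cap U,\qquad\text{for }S\in\mathcal J.\tag{6.1}$$

For $x\in U'$, the conditional density of $u(x)$ given $S\setminus U$ is at most $1/c_0$. On $\{\alpha\ge\alpha_0\}$ it follows that
$$\mathbb P\big(|u(x)|\le c_0\alpha_0/4\ \big|\ S\setminus U,\ \mathcal N\big)\le1/2.$$
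Using a countable dense set of points $x$, we obtain
$$m_S\le-c_0\alpha_0/8\quad\text{on }U',\qquad\text{for almost every }S\in\mathcal N\text{ with }\alpha\ge\alpha_0.\tag{6.2}$$

Let $t=C_1r^2$, with $C_1$ large and fixed. We specify the joint law of the true shape and the report. Give mass $t\,\mathbb P(dS)$ to the pair $(S\setminus U,S)$ for $S\in\mathcal J$, and put all remaining mass on the diagonal. This is compatible with the prior: relative to the law of $S\setminus U$, the mass moved has density $t\,\mathbb P(\mathcal J\mid S\setminus U)\le t1_{\{\alpha\ge\alpha_0\}}\le\alpha$ for small $r$.

Given a report $S\in\mathcal J$, the posterior mean is
$$\bar u=\frac{m_S+t\,m_{S\setminus U}}{1+t}.$$
By (6.1) and (6.2), it is negative on $S\cap U$ if $C_1$ is large enough. Every true shape in $\mathcal J$ is reported correctly, so $\mathbb E\,\mathcal E_1\ge cr^4$. The report itself is an estimator with risk at most $Ct\,\mathbb P(\mathcal J)r^2$. By (2.3), $\mathcal R\le Cr^6$.

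**Part 2.** Keep the same notation, and put $T=\sqrt{\log(1/r)}$ and $t=5r^2/(c_0T)$. On $\mathcal G$, let $J(u')$ be the interval of $\zeta$ for which $r^2\le\max_{\bar U'}u\le2r^2$. Its probability given $u'$ is comparable to $r^2$.

Report $(u',\zeta)$, with one exception. On $\mathcal G\cap\{\zeta\le-T\}$, with probability
$$\frac{t\,\mathbb P(\zeta\in J(u')\mid u')}{\mathbb P(\zeta\le-T)}\le1,$$
replace $\zeta$ by a fresh standard normal variable conditioned on $J(u')$.

Given $u'\in\mathcal G$ and a reported value in $J(u')$, the odds that it was replaced are $t$. If it was, then $u\le-c_0T/2$ on $U'$ for small $r$. Hence $(1+t)\bar u\le2r^2-tc_0T/2<0$ on $U'$. As before, $\mathbb E\,\mathcal E_1\ge cr^4$. This time $\mathcal R\le Cr^6/T$, so $\omega(\mathcal R)\le Cr^6$.

**Part 3.** Take $\mathcal L_K$, $m_K$ and $V_K$ from Lemma 4.4, and let $t=e^{-C_0K}$. Report $S$, except that on $\mathcal L_K$, with probability $t/\mu(\mathcal L_K)$, report an independent shape drawn from the prior. By (2.3), $\mathcal R\le2t|\Omega|$, so $\omega(\mathcal R)\le Ct\sqrt K$. Given a report $S\notin\mathcal L_K$,
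$$\bar u=\frac{m_S+t\,m_K}{1+t}.$$

By stationarity and full support, there is a fixed positive probability that $S$ misses the left half of $V_K$ and contains its right edge. For large $K$ and a large fixed $M_0$, at least half of this probability remains when we also require $S\notin\mathcal L_K$ and $\mathbb E[M\mid S]\le M_0$.

Consider such a shape. On each horizontal line in $V_K$, the function $m_S$ vanishes at the leftmost point of $\bar S$, and it is $M_0$-Lipschitz. An interval of length $ct\sqrt K$ to the left of that point therefore lies in $S(\bar u)\setminus S$. Hence $\mathcal E_1\ge ct\sqrt K\ge c'\omega(\mathcal R)$. ∎

The last example shows that, at particular phantoms, Method 1 can display a large false inclusion although Method 2 is accurate.

**Theorem 6.2.** *Assume (M), and let $0\le\theta<(\nu+1)/2$. There are shape experiments with $y\in\{0,1\}$, phantoms $S_n^\dagger$ and numbers $K_n\to\infty$ with the following properties. The phantom $S_n^\dagger$ produces $y=1$ with probability at least $1/2$, and the resulting posteriors satisfy*
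$$d\Pi_n/d\mu\le e^{K_n},\qquad K_n^\theta\,\omega(\mathcal E_2)\to0,\qquad\mathcal E_1\ge c.$$

*Proof.* Fix $\kappa>0$ with $2\theta(1+\kappa)<\nu+1$. Constants may now depend on $\kappa$. For $s\to0$, put
$$K=s^{-2-2\kappa},\qquad t=s^{\nu+1}\log(1/s).$$
Let $x_i$ be the points of $s\mathbb Z^2\cap\Omega$ at distance more than $s$ from $\partial\Omega$. Let $\mathcal D$ be the shape event that $|S|\le Ct$ and that $\partial S$ meets every disc $x_i+sU$.

*Step 1: $\mu(\mathcal D)\ge e^{-CK}$.* Let $f=s^\nu f_0((\cdot-x_i)/s)$ on $x_i+sU$, and $f=-s^\nu$ elsewhere. As in Lemma 4.3, $\|f\|_{\mathbb H}^2\le Cs^{-2}$. Fix $\sigma\in(2,\nu)$ so close to $\nu$ that
$$\nu(1+\kappa)(1-k/\sigma)>\nu-k\qquad\text{for }k=0,1,2.$$
By (4.1) and (4.2), with probability at least $e^{-CK}$ we have $\|u-f\|_\infty\le K^{-\nu/2}$ and $\|u-f\|_{C^\sigma}\le C$. Interpolation then gives $\|u-f\|_{C^k}=o(s^{\nu-k})$ for $k\le2$. On this event $u$ is negative outside the discs, and Lemma 4.5 applies in each disc after rescaling.

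Write $u=u'+c_0\sum\zeta_i\psi_i$. Requiring also $|\zeta|^2\le C'K$, with $C'$ large, removes at most half of the event. Thus, with probability at least $e^{-CK}$, the field $u'$ admits a vector $\zeta$ with all these properties. Fix such a $u'$. The vectors $\zeta$ for which every rescaled height $h$ in Lemma 4.5 lies in $(0,t]$ form a cube of side $t/c_0$ within $\{|\zeta|^2\le CK\}$. Its Gaussian measure is at least $(ct)^{Cs^{-2}}e^{-CK}\ge e^{-C''K}$. All the resulting shapes belong to $\mathcal D$, which proves the claim.

A fixed shape in $\mathcal D$ forces $u$ to vanish at a fixed point, so the law of $S$ has no atoms in $\mathcal D$. Passing to a smaller shape event, we may assume that $\mu(\mathcal D)=e^{-C_2K}\le\mu(\mathcal L_K)$.

*Step 2: $u$ is small on $\mathcal D$.* On $\mathcal D$, the function $u$ vanishes on a finite set $X$ such that every point of $\Omega$ is within $Cs$ of $X$. For such a set and small $s$, the sampling inequality of [17] states that
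$$\|f\|_{L^2(\Omega)}\le C\big(s^{\nu+1}\|f\|_{H^{\nu+1}(\Omega)}+\max_X|f|\big)\qquad\text{for all }f\in H^{\nu+1}(\Omega).$$
Apply it to the decomposition (4.3), with $C'=2C_2+2$. Outside the exceptional event,
$$\|u\|_{L^2}\le C\big(s^{\nu+1}\sqrt K+K^{-\nu/2}\big)\le Cs^{\nu+1}\sqrt K.$$
By the Cauchy–Schwarz inequality, the exceptional event contributes at most $Ce^{-K}$ to the conditional mean. Hence $m_{\mathcal D}=\mathbb E[u\mid\mathcal D]$ satisfies $\|m_{\mathcal D}\|_{L^2}\le Cs^{\nu+1}\sqrt K$.

*Step 3: the experiment.* Define
$$\mathbb P(y=1\mid S)=\frac12\Big(1_{\mathcal D}+t\,\frac{\mu(\mathcal D)}{\mu(\mathcal L_K)}\,1_{\mathcal L_K}\Big),$$
and take any $S^\dagger\in\mathcal D$. Given $y=1$,
$$\Pi=\frac{\mu(\cdot\mid\mathcal D)+t\,\mu(\cdot\mid\mathcal L_K)}{1+t}.$$
Its density is at most $e^{(C_2+1)K}$, and $\mathcal E_2\le Ct$. The choice of $\kappa$ gives $K^\theta\omega(\mathcal E_2)\to0$.

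On $V_K$ we have $t\,m_K\ge cs^{\nu+1}\sqrt K\log(1/s)$. By Step 2 and Chebyshev's inequality, $m_{\mathcal D}+t\,m_K>0$ on all of $V_K$ except a set of area $o(1)$. Since $|S^\dagger|\to0$, it follows that $\mathcal E_1\ge c$. Take $s=1/n$ with $n$ large, and $K_n=(C_2+1)K$. ∎

## 7. Conclusion

Under assumption (A), and for phantoms drawn from the prior, Method 1 inherits the accuracy of Method 2 although the level-set function is never recovered. In probability it loses at most the square root of a logarithm. In mean the exponent can fall from $1$ to $2/3$, because Method 1 may erase small inclusions of which the posterior is almost certain. The median shape $\{\pi>1/2\}$ is also bi-level, is computed from the same samples, and always has error at most $2\mathcal E_2$. It is therefore the safer choice when a sharp image is wanted.

We have not determined whether the optical model itself attains the worst cases of Section 6. We have also not shown that the quantity in Theorem 5.2 tends to zero for a general fixed phantom in that model.
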